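# TRACKABLE BUT NOT SMOOTHLY PREDICTABLE: THE WORST-CASE HÖLDER EXPONENT OF LOWER-LEVEL RESPONSES UNDER THE PL CONDITION IS Θ(1/κ)

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bi-level methods can avoid nested solving by carrying a lower-level response along the outer trajectory, or by learning a map from the upper variable to a response. We compare the two for objectives with a Lipschitz gradient and a uniform Polyak–Łojasiewicz (PL) inequality with condition number $\kappa$. Tracking is known to have error and motion linear in the outer step $\delta$. We prove that the best response map has worst-case Hölder exponent only $\Theta(1/\kappa)$, the order attained by cold-started gradient descent.

For every large $\kappa$, we construct a problem with two upper variables and $O(\kappa^2)$ lower variables. On it, every deterministic map either errs by $\Omega(\delta^{C/\kappa})$ or moves that far between two inputs at distance at most $\delta$. In dimension polynomial in $\kappa$ and $1/\delta$, the bound extends to average error and to randomized maps with a shared seed. Hence a $\Lambda$-Lipschitz predictor followed by $K$ gradient steps needs $K+\log\Lambda=\Omega(\kappa\log(1/\epsilon))$ to reach a small uniform error $\epsilon$. The hard objectives are not $C^2$, and their solution sets are unbounded.

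## 1 INTRODUCTION

Bi-Level Optimization (BLO) concerns problems of the form

$$\min_{x,y}F(x,y)\qquad\text{s.t.}\qquad y\in S(x):=\arg\min_y f(x,y).\tag{1}$$

When $f(x,\cdot)$ is strongly convex, the response is a Lipschitz function of $x$. This fact motivates hypernetworks, learned initializations and response extrapolation. Much recent theory replaces strong convexity by the PL inequality, which allows nonconvexity and nonunique minimizers. Linear convergence survives this replacement, and so does Lipschitz continuity of the *set* $S(x)$.

The SUPRO method (Anonymous, 2027) learns to predict response motion in this setting. Its authors motivate prediction by a differentiable branch of solutions. They note that their safeguard does not keep the responses on such a branch, and their analysis avoids using one. This leaves a basic question open: is there a regular branch to learn at all?

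We show that there need not be, and we determine the order of the regularity that remains. Normalize the gradient Lipschitz constant to one, and let $x$ range over the unit ball. For $\kappa$ above an absolute constant, our contributions are as follows:

- **The optimal exponent.** Every PL problem has a response map with Hölder exponent $1/(3\kappa)$. Some problem with $d_x=2$ has none with exponent above $C/\kappa$. This covers optimistic, minimum-norm and all other deterministic selection rules, whatever their cost.
- **A constraint on tracking.** Along a periodic outer path of the same problem, no response sequence is accurate, slowly moving and bounded at once.
- **Randomization and average error.** In dimension $\mathrm{poly}(\kappa,1/\delta)$, the lower bound at scale $\delta$ holds for randomized maps with a shared seed, and with error averaged over inputs. Polynomial growth of the dimension in $1/\delta$ is necessary.
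- **Limits of prediction and reproducibility.** On our instances, a $\Lambda$-Lipschitz initializer removes only $O(\log\Lambda)$ from an $\Omega(\kappa\log(1/\epsilon))$ lower bound on gradient steps. Reproducing an accurate output in every dimension requires $\Omega(\kappa\log(1/\epsilon))$ bits of gradient precision.

## 2 Related Works

**Solution Sets under the PL Condition.** The PL inequality implies an error bound (Karimi et al., 2016), and hence Hausdorff-Lipschitz continuity of $S$ (Nouiehed et al., 2019; Chen et al., 2024). Penalty methods rely on these facts (Shen & Chen, 2023). For $C^2$ objectives, the minimizers form a manifold (Rebjock & Boumal, 2024). Without differentiability, any closed set can occur (Garrigos, 2023). We treat the standard class between these two, with a Lipschitz gradient.

**Selecting and Learning Responses.** Arbel & Mairal (2022) select responses by gradient flow, and Vicol et al. (2022) compare cold and warm starts. Masiha et al. (2026) study local regularity under optimistic selection. Response maps have been represented by hypernetworks (MacKay et al., 2019), stored solutions with corrections (Pan et al., 2026) and weight-tied dynamics (Jore & Liu, 2026). Classical obstructions to Lipschitz selection of convex sets need high dimension (Przesławski & Yost, 1989). We know of no earlier bound on the Hölder exponent that covers all selections of a PL problem.

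**Stability.** Ahn et al. (2022) characterize reproducibility in convex optimization. Charles & Papailiopoulos (2018) derive stability bounds from the PL inequality, with an additional assumption on the minimizers for uniform stability.

**Borrowed Techniques.** Our solution set is a snowflake embedding in the manner of Assouad (1983), built from random Fourier features (Rahimi & Recht, 2007). Long valleys with orthogonal segments come from oracle lower bounds (Carmon et al., 2020; Yue et al., 2023). The final smoothing is due to Lasry & Lions (1986). The new step is a valley that leads down to the snowflake and satisfies the PL inequality everywhere, with a constant of optimal order.

## 3 The Proposed Construction

### 3.1 From Response Tracking to Response Maps

Let $\mathbb B$ be the closed unit ball of $\mathbb R^{d_x}$. A *response map* is any $Y:\mathbb B\to\mathbb R^{d_y}$. A randomized map also depends on a seed shared by all inputs, and is jointly measurable. Define

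$$\operatorname{err}(Y)=\sup_x\mathbb E\operatorname{dist}(Y(x),S(x)),\qquad \operatorname{osc}_\delta(Y)=\sup_{\|x-x'\|\le\delta}\mathbb E\|Y(x)-Y(x')\|.$$

The letters $c,C$ denote positive absolute constants that may change between occurrences.

In the simplest case, $S(x)$ will be a very rough periodic curve. As $x$ travels once around a circle, the curve is translated by one period. A tracker can ride along with the translation. A map must return to its initial value, so it must travel along the curve or jump. The difficulty is to make such a curve the minimizer set of a PL function.

### 3.2 A Multiscale Solution Set

The absolute constants $A_0,C_*\ge1$, $\beta\in(0,1)$ and $\alpha_0\le1/12$ are fixed in Appendix A.3. For an integer $m\ge1$ and $0<\alpha\le\alpha_0$, put

$$M=\lceil C_*/\alpha\rceil,\qquad \nu=\alpha/\ln2,\qquad a(s)=e^{-\alpha s}=2^{-\nu s}.$$

**Lemma 3.1** (Features). *For some $N\le C(m^8+mM)$, there are smooth $2\pi\mathbb Z^m$-periodic maps $\phi_0,\phi_1,\dots$ from $\mathbb R^m$ to the unit sphere of $\mathbb R^N$ such that*

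$$\|D^k\phi_j\|\le C2^{jk}\quad(k=1,2,3),\qquad \|D\phi_j(t)h\|\ge c2^j\|h\|,\tag{2}$$

$$\|\phi_j(t)-\phi_j(t')\|\ge c\min\{1,2^j\|t-t'\|\}\quad\text{if }\|t-t'\|_\infty\le\pi\min\{1,2^{M-j}\}.\tag{3}$$

Let $E=(\mathbb R^N)^{4M}$, and let $\iota_j$ place a vector in slot $j\bmod4M$. Fix a smooth $\chi$ that equals $0$ on $(-\infty,-1]$, equals $1$ on $[1,\infty)$, and has $\chi'>0$ in between. For a position $t\in\mathbb R^m$ and a depth $s\in[0,\infty]$, define

$$\chi_j(s)=\chi(s-j)-\chi(-j),\qquad w_j(t,s)=\sqrt\alpha\,a(j)\chi_j(s)\,\iota_j\phi_j(t),\qquad w=\sum_{j\ge0}w_j.$$

We call $w_j$ a *block*. For $A\ge A_0$, set

$$\gamma(t,s)=(At,w(t,s)),\qquad \Gamma=\{\gamma(t,\infty):t\in\mathbb R^m\}.$$

The surface $\gamma$ is flat at depth zero, and each unit of depth adds one finer oscillation.

### 3.3 A Valley without Spurious Stationary Points

For $v=(v_0,v_1)\in\mathbb R^m\times E$ and $z=(t,s)\in\mathbb R^m\times[0,\infty)$, let

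$$q_z(v)=\frac{\|v-\gamma(z)\|^2}{a(s)}+\beta a(s),\qquad H_A(v)=\inf_z q_z(v).\tag{4}$$

One unit of depth has length about $\sqrt\alpha\,a$ and lowers the second term by about $\alpha\beta a$. The slope is therefore of order $\sqrt\alpha$, which will give $\kappa\asymp1/\alpha$. Division by $a(s)$ hides fine oscillations from distant points.

### 3.4 Dependence on the Upper Variable

Let $\Phi(\theta)=(\cos\theta,\sin\theta)$ if $m=1$, and $\Phi=\phi_0$ otherwise. Its image is a torus in the unit sphere of the upper-variable space. Near this torus, write $\Phi(\theta(u))$ for the nearest point to $u$. Let $\tau(u)\in[0,1]$ be a smooth cutoff equal to one near the torus (Appendix A.4).

With $\psi(H)=H^2/(1+H)$ and $\tau=\tau(u)$, define

$$g_0(u,v)=\begin{cases}\tau^2\,\psi\Big(H_{A_0/\tau}\big((v_0-A_0\theta(u),\,v_1)/\tau\big)\Big),&\tau>0,\\ \|v_1\|^2,&\tau=0.\end{cases}\tag{5}$$

By periodicity, the choice of $\theta(u)$ modulo $2\pi$ is immaterial. For a large absolute constant $\ell$, the lower-level objective with variable $y=(u,v)$ is

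$$g(y)=\max_{y'}\big[g_0(y')-\ell\|y'-y\|^2\big],\qquad f(x,y)=\frac{\tfrac12\|u-x\|^2+g(y)}{2\ell+2}.\tag{6}$$

Changing $x$ only adds a constant vector to $\nabla_yf$.

## 4 Non-asymptotic Theory of Response Maps

**Assumption 4.1** (Uniform PL geometry). The gradient of $f$ is $1$-Lipschitz on $\mathbb R^{d_x}\times\mathbb R^{d_y}$, every $S(x)$ is nonempty, and $0\in S(0)$. For some $\kappa\ge1$ and all $x,y$,

$$G(x,y):=f(x,y)-\min f(x,\cdot)\le\tfrac\kappa2\|\nabla_yf(x,y)\|^2.$$

We first record what standard arguments achieve.

**Proposition 4.2** (Achievable regularity). *Under Assumption 4.1, the following hold for $0<\delta\le1$.*

*(a) Let $Y_k(x)$ be the result of $k$ unit gradient steps from $0$. Then $\operatorname{err}(Y_k)\le2\kappa e^{-k/(2\kappa)}$. The limit $Y_\infty$ is exact, and $\operatorname{osc}_\delta(Y_\infty)\le8\kappa\,\delta^{1/(3\kappa)}$. If every $f(x,\cdot)$ is also convex, then $\operatorname{osc}_\delta(Y_\infty)\le C\kappa\delta\log(2/\delta)$.*

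*(b) Suppose $\|x_k-x_{k-1}\|\le\delta$, $\xi_0\in S(x_0)$, and $\xi_k=\xi_{k-1}-\nabla_yf(x_k,\xi_{k-1})$. Then*
$$\operatorname{dist}(\xi_k,S(x_k))+\|\xi_{k+1}-\xi_k\|\le4\kappa^2\delta.$$

*(c) If $d_x=1$, there is an exact $\kappa$-Lipschitz map. If $d_x\delta\le1$, some randomized map has $\operatorname{err}+\operatorname{osc}_\delta\le4\kappa\sqrt{d_x\delta}$.*

The main result shows that the exponent in (a) has the best possible order.

**Theorem 4.3** (Two upper variables). *There are absolute constants $\kappa_0,c,C$ with the following property. For every $\kappa\ge\kappa_0$, some $f$ of the form (6) satisfies Assumption 4.1, has $d_x=2$ and $d_y\le C\kappa^2$, and obeys the following for every $0<\delta\le1$.*

*(a) Every deterministic response map satisfies*
$$\operatorname{err}(Y)+\operatorname{osc}_\delta(Y)\ge c\,\delta^{C/\kappa}.\tag{7}$$

*(b) There is a periodic path $(x_k)$ in $\mathbb B$, with steps at most $\delta$, along which every bounded sequence $(\xi_k)$ satisfies*
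$$\limsup_{k\to\infty}\big[\operatorname{dist}(\xi_k,S(x_k))+\|\xi_{k+1}-\xi_k\|\big]\ge c\,\delta^{C/\kappa}.$$

*(c) For $\|x\|=1$, the set $S(x)$ is homeomorphic to a line and has Hausdorff dimension at least $c\kappa$.*

The best Hölder exponent guaranteed by Assumption 4.1 thus lies between $1/(3\kappa)$ and $C/\kappa$. Part (b) covers every time-invariant deterministic predictor that has finitely many states or reads a finite window of past inputs. It also shows that, for small $\delta$, the tracker of Proposition 4.2(b) is unbounded on this periodic path.

In two dimensions, a randomized map can hide a jump at a random location. This escape disappears in higher dimension.

**Theorem 4.4** (Randomized maps and average error). *For every $\kappa\ge\kappa_0$ and $0<\delta\le1$, there are an $f$ of the form (6) satisfying Assumption 4.1, with $d_x+d_y\le(\kappa/\delta)^C$, and a distribution $\mathcal D$ on $\mathbb B$, such that every randomized response map satisfies*

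$$\mathbb E_{x\sim\mathcal D}\,\mathbb E\operatorname{dist}(Y(x),S(x))+\operatorname{osc}_\delta(Y)\ge c\,\delta^{C/\kappa}.$$

By Proposition 4.2(c), two upper variables are necessary in Theorem 4.3(a), and a dimension polynomial in $1/\delta$ is necessary in Theorem 4.4.

## 5 Consequences

**Learned initialization.** Consider a predictor followed by gradient corrections.

**Corollary 5.1.** *On the instance of Theorem 4.3, apply $K$ gradient steps with preset stepsizes in $[0,2]$ to a deterministic $\Lambda$-Lipschitz predictor, where $\Lambda\ge1$. If the resulting map has $\operatorname{err}\le\epsilon$, then*
$$K+\log\Lambda\ge c\kappa\log(c/\epsilon).$$
*For given $K$ and $\Lambda$, the same holds for average error on an instance of dimension $\mathrm{poly}(\kappa,3^K\Lambda)$.*

Gradient descent with no predictor needs only $\lceil2\kappa\ln(2\kappa/\epsilon)\rceil$ steps. A network with $D$ layers, each $B$-Lipschitz, has $\log\Lambda\le D\log B$. For constant $B$ and $\epsilon\le1/\kappa$, its depth plus its corrections must therefore be of the order of a complete nested solve.

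**Reproducibility and stability.** The next statements place no limit on computation.

**Corollary 5.2.** *Let $\kappa\ge\kappa_0$.*

*(a) Suppose a randomized algorithm has expected distance at most $\epsilon$ from the minimizers of every $1$-smooth, $(1/\kappa)$-PL function, in every dimension. Suppose that, with a shared seed, its outputs are within expected distance $\epsilon$ whenever two such functions have gradients differing by a constant vector of norm at most $\delta\le1$. Then $\log(1/\delta)\ge c\kappa\log(c/\epsilon)$.*

*(b) There is a loss with data in the unit disc whose empirical risks are all $1$-smooth and $(1/\kappa)$-PL, with the following property. If a deterministic learner on $n$ samples always outputs a point within $\epsilon$ of an empirical minimizer, and moves by at most $\epsilon$ when one sample is replaced, then $\epsilon\ge cn^{-C/\kappa}$.*

## 6 Conclusion

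Under a uniform PL inequality and a Lipschitz gradient, responses can be tracked with error linear in the outer step. The best response map, however, has worst-case Hölder exponent $\Theta(1/\kappa)$. This gives a structural reason to keep a persistent response, and shows that such a response can be forced to drift.

Our results concern the regularity of responses and give no lower bound for finding stationary points of (1). We have not optimized the constants. The corresponding questions for Lipschitz Hessians and for bounded solution sets remain open.

## A APPENDIX: THEORETICAL PROOFS

### A.1 Achievable Regularity

Smoothness gives $\|\nabla_yf\|^2\le2G$. The PL inequality gives $\operatorname{dist}(y,S(x))^2\le2\kappa G$ (Karimi et al., 2016). Hence $\operatorname{dist}(y,S(x))\le\kappa\|\nabla_yf\|$, and $S$ is $\kappa$-Lipschitz in Hausdorff distance. A unit gradient step lowers $G$ by at least $\frac12\|\nabla_yf\|^2\ge G/\kappa$.

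*Proof of Proposition 4.2.* (a) Write $G_k=G(x,Y_k(x))$. Since $\|\nabla_yf(x,0)\|\le1$, we have $G_k\le\frac\kappa2e^{-k/\kappa}$. Descent and PL give
$$\sqrt{G_k}-\sqrt{G_{k+1}}\ge\|Y_{k+1}-Y_k\|/\sqrt{8\kappa}.$$
Summing yields $\|Y_k-Y_\infty\|\le2\kappa e^{-k/(2\kappa)}$.

By induction, $Y_k$ is $(2^k-1)$-Lipschitz. Thus $\operatorname{osc}_\delta(Y_\infty)\le2^k\delta+4\kappa e^{-k/(2\kappa)}$, and we take $k=\lfloor\frac12\log_2(1/\delta)\rfloor$. Under convexity, gradient steps are nonexpansive in $y$, so $Y_k$ is $k$-Lipschitz. In that case take $k=\lceil2\kappa\ln(1/\delta)\rceil$.

(b) Lemma A.7 of Anonymous (2027) states that $\sqrt{G(\cdot,y)}$ is $\sqrt{\kappa/2}$-Lipschitz. So $b_k=\sqrt{G(x_k,\xi_{k-1})}$, with $b_0=0$, satisfies
$$b_k\le\big(1-\tfrac1{2\kappa}\big)b_{k-1}+\sqrt{\kappa/2}\,\delta.$$
This gives $b_k\le\sqrt2\kappa^{3/2}\delta$. The distance is at most $\sqrt{2\kappa}\,b_k$, and the step is at most $\sqrt2\,b_{k+1}$.

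(c) For $d_x=1$, start at $0\in S(0)$ and project successively onto the solution sets along a grid. The linear interpolants are $\kappa$-Lipschitz. As the grid is refined, Arzelà–Ascoli gives an exact limit.

For the randomized map, use a uniformly shifted grid of side $\sqrt\delta$ and output a minimum-norm solution at the center of the cell. The error is at most $\frac12\kappa\sqrt{d_x\delta}$, and outputs have norm at most $\frac32\kappa$. Two inputs at distance at most $\delta$ lie in different cells with probability at most $\sqrt{d_x\delta}$. □

### A.2 Geometry of the Surface

In A.2 and A.3, the constants $c,C$ do not depend on $m,\alpha,A,\beta,C_*$, or on the radius $\rho$ introduced in A.3.

*Proof of Lemma 3.1.* Let $j\le M$, and let $\lambda$ be uniform on $\{-2^j,\dots,2^j\}^m$. For unit $h$, the variable $2^{-j}\langle\lambda,h\rangle$ is bounded by $\sqrt m$, has variance at least $1/3$, and has sixth moment at most $15$.

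Put $n=2^{j+1}+1$. One coordinate of $\lambda$ has characteristic function $\sin(nr/2)/(n\sin(r/2))$. For $|r|\le\pi$, its modulus is at most $1-c\min\{1,4^jr^2\}$. Indeed, the modulus is at most $1/2$ when $n|r|\ge2\pi$. Otherwise the function is nonnegative, and we use $1-\cos b\ge2b^2/\pi^2$ for $|b|\le\pi$. Multiplying over coordinates gives
$$1-\mathbb E\cos\langle\lambda,t\rangle\ge c\min\{1,4^j\|t\|^2\}\qquad(\|t\|_\infty\le\pi).$$

Take $N/2$ independent copies $\lambda_l$, and let $\phi_j(t)=\sqrt{2/N}\,(e^{\mathrm i\langle\lambda_l,t\rangle})_l\in\mathbb C^{N/2}$. Then $\|D^k\phi_j[h,\dots,h]\|^2$ is the empirical mean of $\langle\lambda,h\rangle^{2k}$. Also, $\frac12\|\phi_j(t)-\phi_j(t')\|^2$ is the empirical mean of $1-\cos\langle\lambda,t-t'\rangle$.

Apply Hoeffding's inequality on a $cm^{-3}$-net of the sphere and a $c2^{-j}m^{-1/2}$-net of the cube. For $N=O(m^8+mM)$, with positive probability, the normalized second and sixth moments and the cosine means are uniformly within any prescribed absolute constant of their expectations. This proves (2). Taylor's formula then gives (3) when $2^j\|t-t'\|$ is below a small constant, and the cosine estimate gives (3) otherwise.

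For $j>M$, set $\phi_j(t)=\phi_M(2^{j-M}t)$. □

**Lemma A.1** (Distances on the surface). *If $C_*$ is large enough, then for $s\le s'\le\infty$,*

$$\|w(t,s)-w(t,s')\|\le Ca(s),\qquad \|w(t,s)\|^2\le C(1-a(s)),\tag{8}$$

$$\|\gamma(t,\infty)-\gamma(t',\infty)\|\ge c\min\{1,\|t-t'\|^\nu\}.\tag{9}$$

*Proof.* Any $4M$ consecutive blocks are orthogonal, and $\alpha\sum_{j\ge k}a(j)^2\le a(k)^2$. Splitting into runs of $4M$ indices therefore gives
$$\Big\|\sum_{j\ge k}\sqrt\alpha\,a(j)\iota_jb_j\Big\|\le2a(k)\qquad\text{whenever all }\|b_j\|\le1.$$
Blocks with $j\le s-1$ agree at depths $s$ and $s'$, which proves the first bound in (8). The second follows from $\|w\|\le2$ when $\alpha s>1$. When $\alpha s\le1$, the nonzero blocks are orthogonal, and $\|w\|^2\le\alpha\sum_j\chi_j(s)^2\le C\alpha s$.

For (9), the first coordinate of $\gamma$ suffices if $\|t-t'\|\ge1$. Otherwise let $2^{-k-1}\le\|t-t'\|<2^{-k}$. The blocks $k-2M\le j<k+2M$ are orthogonal. By (3), applied for $k\le j\le k+M$, they contribute a difference of norm at least $ca(k)$. Later blocks contribute at most $4e^{-2\alpha M}a(k)$. By (2), earlier blocks contribute at most $C2^{-M}a(k)$. Both are negligible for large $C_*$, and $a(k)\ge\|t-t'\|^\nu$. □

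Write $H=H_A$. Call $z$ *active* at $v$ if $q_z(v)=H(v)$.

**Lemma A.2** (Active points). *The function $H$ vanishes exactly on $\Gamma$, and*

$$\psi(H(v))\le C\operatorname{dist}(v,\Gamma)^2,\qquad \big|H(v)-\|v_1\|^2\big|\le C.\tag{10}$$

*For $v\notin\Gamma$, active points exist. Each active $z=(t,s)$, with $r=\|v-\gamma(z)\|$ and $a=a(s)$, satisfies*

$$\|v_0-At\|\le C,\qquad r\|w(z)\|\le C,\qquad r\le Ca\ \text{ if }a\le\tfrac12.\tag{11}$$

*Proof.* Let $d=\operatorname{dist}(v,\Gamma)$. Take the position of a nearest point and the depth with $a(s)=\min\{d,1\}$, passing to a limit if $d=0$. By (8), $H\le C(d+d^2)$. This gives the first part of (10).

If $d>0$, then $q_z(v)\to\infty$ as $\|t\|+s\to\infty$, locally uniformly in $(v,A)$. So the infimum is attained and is positive.

Compare an active point with $(v_0/A,0)$, whose value is $\|v_1\|^2+\beta$. Using $1/a-1\ge1-a$, we obtain
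$$\|v_0-At\|^2+r^2(1-a)\le2r\|w(z)\|+\|w(z)\|^2+1\le Cr\sqrt{1-a}+C.$$
Thus $r\sqrt{1-a}\le C$, and the first two claims of (11) follow. We also get
$$\|v_1\|^2+1\ge H\ge\|v_1-w(z)\|^2\ge\|v_1\|^2-C.$$
On $\Gamma$, the second part of (10) is immediate from $\|w\|\le2$.

If $a\le1/2$, compare with the same position at the depth where $a$ doubles. This gives $2r^2\le(r+Ca)^2+2a^2$, so $r\le Ca$. □

### A.3 The Slope of the Valley

The next lemma is the core of the proof. It shows that gradients from different active points cannot cancel.

**Lemma A.3** (Uniform slope). *The constants $A_0,\beta,C_*,\alpha_0$ can be chosen so that the following holds for all $m$, all $\alpha\le\alpha_0$ and all $A\ge A_0$. If $v\notin\Gamma$ and $b$ is a convex combination of gradients $\nabla q_z(v)$ at active points, then*
$$\|b\|^2\ge c\beta^6\alpha\,(1+H(v)).$$

*Proof.* We choose, in order, a small $\rho\le1/4$, a large $A_0$, a small $\beta$, a large $C_*$, and a small $\alpha_0$. In particular, we may assume $2^{-M}\le\beta$.

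Since $\nabla q_z=2(v-\gamma(z))/a(s)$, reweighting gives
$$b=2\lambda e,\qquad e=v-\sum_{z'}\pi_{z'}\gamma(z').$$
Here $\pi$ is a probability distribution on finitely many active points, and $\lambda$ is an average of their values of $1/a$. Hence $\lambda\ge\max\{1,\beta/H(v)\}$.

If $H(v)$ exceeds a large absolute constant, then $\|e\|\ge\|v_1\|-2\ge\frac12\sqrt{1+H(v)}$, and we are done. Otherwise, (11) shows that every active $z'=(t',s')$ satisfies

$$\|v-\gamma(z')\|\le Ca(s'),\qquad \beta a(s')\le H(v)\le Ca(s').\tag{12}$$

Let $z=(t,s)$ have the greatest depth in the support of $\pi$. Put $a=a(s)$, $r=\|v-\gamma(z)\|$ and $\sigma=\sqrt\alpha\,a$. It suffices to prove $\|e\|\ge\beta^2\sigma$. **Suppose that $\|e\|<\beta^2\sigma$.**

**Step 1: locating the support.** For $z'$ in the support, (12) gives $a\le a(s')\le Ca/\beta$. Together with (8), it also gives $\|\gamma(t,\infty)-\gamma(t',\infty)\|\le Ca(s')$. The first coordinate yields $\|t-t'\|\le C/A_0$. Then (9) yields $\|t-t'\|^\nu\le Ca/\beta$. For large $A_0$ and $C_*\ge1+\ln(C/\beta)$, we conclude that

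$$s-M\le s'\le s,\qquad \|t-t'\|\le\min\{\rho/4,\ 2^{M-2-s}\}.\tag{13}$$

**Step 2: local estimates.** Define the convex set
$$\mathcal N=\{(t'',s''):\ 2^s\|t''-t\|\le\rho,\ |s''-s|\le\rho,\ s''\ge0\}.$$
On $\mathcal N$, take derivatives in the coordinates $(2^st'',s'')$.

Let $\zeta\in\mathcal N$, and let $z'$ lie in the support. Only blocks with $j<s+2$ occur. Put $n_j=s-j$. From (2), (13) and $e^\alpha\le2^{1/8}$,

$$\|Dw_j(\zeta)\|+\|D^2w_j(\zeta)\|\le C\sigma2^{-7n_j/8},\qquad \|w_j(\zeta)-w_j(z')\|\le C\sigma2^{n_j/8}\min\{1,2^{M-n_j}\}.$$

The last factor uses that $\chi_j$ takes the same value at both depths when $n_j\ge M+1$.

If two distinct blocks share a slot, one of them has $n_j\ge3M$. Summing the bounds above shows that all such cross terms contribute at most $C2^{-M}\sigma^2$ to each inner product below. For a unit vector $h$, we obtain

$$\|Dw\|+\|D^2w\|\le C\sigma,\qquad |\langle w(\zeta)-w(z'),D^2w(\zeta)[h,h]\rangle|\le C\sigma^2.\tag{14}$$

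If $z'\in\mathcal N$, the second bound improves to $C\rho\sigma^2$, because $\|w(\zeta)-w(z')\|\le C\rho\sigma$. Moreover,

$$\|D\gamma(\zeta)h\|^2\ge c\sigma^2.\tag{15}$$

To see this, write $h=(h_t,h_s)$, and let $j$ be an integer nearest to the depth $s''$ of $\zeta$. Since $\phi_j$ is orthogonal to its derivative, block $j$ contributes at least $c\sigma^2(h_s^2+\chi_j(s'')^2\|h_t\|^2)$. If $j\ge1$, then $\chi_j(s'')\ge c$. If $j=0$, then $s\le1$, and the first coordinate of $\gamma$ contributes at least $\|h_t\|^2/4$.

**Step 3: little mass lies outside $\mathcal N$.** Optimality of the depth $s$ gives

$$2\langle\gamma(z)-v,\partial_s\gamma(z)\rangle\ge\beta\sigma^2-\alpha r^2,\quad\text{with equality if }s>0.\tag{16}$$

For $z'$ in the support, put $I(z')=\langle\gamma(z)-\gamma(z'),\partial_s\gamma(z)\rangle$. Up to an error of $C2^{-M}\sigma^2$, this equals

$$\sum_j\alpha a(j)^2\chi_j'(s)\big[\chi_j(s)-\chi_j(s')\langle\phi_j(t),\phi_j(t')\rangle\big].$$

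Every summand is nonnegative, because $s'\le s$.

Suppose $z'\notin\mathcal N$, and let $j$ be an integer nearest to $s$, so that $\chi_j'(s)\ge c$. There are two cases.

- If $s-s'>\rho$, the bracket is at least $c\rho$.
- If $2^s\|t-t'\|>\rho$, then (13) forces $s>2$, so $\chi_j(s)\ge c$. By (3) and (13), $\langle\phi_j(t),\phi_j(t')\rangle\le1-c\rho^2$. The bracket is at least $c\rho^2$.

Consequently,

$$I(z')\ge c\rho^2\sigma^2\ \text{ outside }\mathcal N,\qquad I(z')\ge-C\beta\sigma^2\ \text{ inside }\mathcal N.\tag{17}$$

Let $\eta$ be the mass of $\pi$ outside $\mathcal N$. If $s=0$, then $\eta=0$ by (13). If $s>0$, equality in (16) gives
$$\sum_{z'}\pi_{z'}I(z')=\langle\gamma(z)-v+e,\partial_s\gamma(z)\rangle\le C\beta\sigma^2.$$
In both cases, $\eta\le C\beta/\rho^2$.

**Step 4: $z$ is the only active point in $\mathcal N$.** For $\zeta=(t'',s'')$, the function
$$W(\zeta)=\|v-\gamma(\zeta)\|^2+\beta a(s'')^2-H(v)a(s'')$$
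is nonnegative and vanishes exactly at active points. Substitute $v=e+\sum\pi_{z'}\gamma(z')$ in its Hessian. By (12), (14) and (15), on $\mathcal N$ we have

$$\begin{aligned}\tfrac12D^2W[h,h]&\ge\|D\gamma\,h\|^2+\sum_{z'}\pi_{z'}\langle w(\zeta)-w(z'),D^2w[h,h]\rangle-C\|e\|\sigma-C\alpha\sigma^2\\&\ge\big(c-C(\rho+\eta+\beta^2+\alpha)\big)\sigma^2>0.\end{aligned}$$

So $W$ is strictly convex on $\mathcal N$, and $z$ is its only zero there.

**Step 5: the support is $\{z\}$.** Otherwise, choose $z'$ in the support maximizing $R=\|\gamma(z')-\gamma(z)\|$. Step 4, (14) and (17) give $R\ge c\rho^2\sigma$. Therefore
$$r\le\|e\|+\eta R\le C\beta R/\rho^2.$$
Since $q_{z'}(v)=q_z(v)$ and $a(s')\ge a$, we have $\|v-\gamma(z')\|^2\le r^2a(s')/a\le Cr^2/\beta$. The triangle inequality now gives
$$R\le C\beta^{-1/2}r\le C\beta^{1/2}\rho^{-2}R,$$
which is impossible for small $\beta$.

Hence $r=\|e\|<\beta^2\sigma$. Then (16) gives $\beta\sigma^2\le\alpha r^2+Cr\sigma\le C\beta^2\sigma^2$. This is a contradiction for small $\beta$. □

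### A.4 Smoothness and the PL Inequality

The constants $A_0,\beta,C_*$ are now fixed, and we absorb them into $c,C$.

We first specify the cutoff. By (3), two points of the torus within distance $r_0$ of $u$ have angles within $Cr_0$ of each other, provided $r_0$ is small. By (2), $\theta\mapsto\|u-\Phi(\theta)\|^2$ is uniformly strongly convex on a ball of that radius. So, for a small absolute $r_0<1$, the angle $\theta(u)$ is unique modulo $2\pi$ on the $r_0$-neighborhood of the torus. The implicit function theorem and (2) bound its first two derivatives by $C$.

Let $\tau$ be a smooth function of the squared distance to the torus, equal to $1$ within distance $r_0/4$ and to $0$ beyond $r_0/2$. Its first two derivatives are bounded by $C$, and $\tau(0)=0$.

**Lemma A.4** (Validity of the instance). *For a suitable absolute $\ell$, the function $f$ in (6) satisfies Assumption 4.1 with $\kappa=C_0/\alpha$, where $C_0$ is absolute. Whenever $\tau(x)=1$,*

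$$S(x)=\{(x,\ A_0p,\ w(p-\theta(x),\infty)):p\in\mathbb R^m\}.\tag{18}$$

*Proof.* **Semiconcavity.** By (10) and $|\psi(H)-H|\le1$, we have $|g_0-\|v_1\|^2|\le C\tau^2$. We show that at every point, $g_0$ is continuous and is touched locally from above by a $C^2$ function whose Hessian at that point has norm at most $C$.

If $\tau=0$, use $\|v_1\|^2+C\tau(u)^2$. Continuity follows from the two-sided bound just stated.

If $\tau>0$, write
$$\Delta_z(u,v)=\big(v_0-A_0\theta(u)-A_0t,\ v_1-\tau(u)w(z)\big).$$
At a zero of $g_0$, some $z=(t,\infty)$ has $\Delta_z=0$. By (10), $0\le g_0\le C\|\Delta_z\|^2$ nearby, which gives both claims.

Near any remaining point, $g_0$ is the minimum, over a compact set of $z$, of the smooth functions

$$\mathcal R(P,Q)=\frac{(P+\beta Q)^2}{Q+a(P+\beta Q)},\qquad P=\|\Delta_z\|^2,\quad Q=\tau^2a^2,\quad a=a(s).$$

It is therefore continuous there. At an active $z$, (11) gives $P\le CQ$ or $a>1/2$. The denominator is thus at least $c(P+Q)$, so $\|\nabla\mathcal R\|\le C$ and $\|\nabla^2\mathcal R\|\le C/(P+Q)$. As functions of $(u,v)$,
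$$\|\nabla P\|\le C\sqrt P,\qquad\|\nabla Q\|\le C\sqrt Q,\qquad\|\nabla^2P\|+\|\nabla^2Q\|\le C.$$
In $\nabla^2P$, the terms containing $D^2\theta$ and $D^2\tau$ are controlled by the first two bounds of (11). The chain rule gives the required Hessian bound.

It follows that $g_0-\frac\ell2\|\cdot\|^2$ is concave for $\ell>C$. Otherwise, after subtracting an affine function, it would have an interior minimum on some segment. Its upper support would then have a local minimum with negative second derivative.

**PL for supergradients.** Suppose $\tau>0$ and $g_0>0$. By Danskin's theorem, each supergradient of $g_0$ is a convex combination of active gradients. Its $v$-component is $\tau\psi'(H)b$, with $b$ as in Lemma A.3 for $A=A_0/\tau$. Since $\psi'(H)^2(1+H)\ge\psi(H)$, this component has squared norm at least $c\alpha g_0$. The same bound is immediate when $g_0=0$, and when $\tau=0$, where the component is $(0,2v_1)$.

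**Smoothing.** The function $J=\ell\|\cdot\|^2-g_0$ is $\ell$-strongly convex, and $g(y)=J^*(2\ell y)-\ell\|y\|^2$. Hence $\nabla g$ is $2\ell$-Lipschitz. At the maximizer $y'$ in (6), the vector $\nabla g(y)=2\ell(y'-y)$ is a supergradient of $g_0$, and $g_0(y)\le g(y)\le g_0(y')$. Therefore $\|\nabla_vg\|^2\ge c\alpha g$.

If $g_0(y)=0$, semiconcavity and $g_0\ge0$ give $g_0(y')\le\frac\ell2\|y'-y\|^2$ for all $y'$. So $g$ and $g_0$ have the same zeros.

**The linear term.** Let $\tilde f=\frac12\|u-x\|^2+g$. For each $x$ its minimum is zero, attained exactly where $u=x$ and $g=0$. This gives (18) and $0\in S(0)$. Since $g\ge0$, we have $\|\nabla_ug\|^2\le4\ell g$. Using $u-x=\nabla_u\tilde f-\nabla_ug$,
$$\tilde f\le\|\nabla_u\tilde f\|^2+(1+4\ell)g\le(C/\alpha)\|\nabla_y\tilde f\|^2.$$
Finally, $\nabla\tilde f$ is $(2\ell+2)$-Lipschitz jointly in $(x,y)$. □

### A.5 Proofs of the Lower Bounds

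Set $\alpha=C_0/\kappa$, which is admissible for $\kappa\ge\kappa_0$. Then $\nu\asymp1/\kappa$, $\nu\le1/2$, and $d_y=d_x+m+4MN$.

Let $y,y'$ be solutions of the form (18), with parameters $p,p'$ and real representatives $\theta,\theta'$ of their angles. Apply (9) at $t=p-\theta$ and $t'=p'-\theta'$ to obtain

$$\|y-y'\|+A_0\|\theta'-\theta\|\ge c\min\big\{1,\|(p'-p)-(\theta'-\theta)\|^\nu\big\}.\tag{19}$$

Since $\nu\le1/2$, the quantity $A_0h$ is negligible compared with $h^\nu$ whenever $h\le h_0$, for a small absolute $h_0$.

*Proof of Theorem 4.3.* Take $m=1$, so that $d_x=2$ and $d_y=O(M^2)=O(\kappa^2)$.

Consider any sequence $x_k$ with $\tau(x_k)=1$ whose polar angles $\theta_k$ have increments in $[h,2h]$, where $h\le h_0$. Let $(\xi_k)$ be bounded, and let $p_k$ parametrize a point of $S(x_k)$ nearest to $\xi_k$. The $p_k$ are bounded, so $p_{k+1}-p_k\le h/2$ for infinitely many $k$. For those $k$, (19) shows that the two nearest solutions are at least $ch^\nu$ apart. Hence

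$$\limsup_k\big[\operatorname{dist}(\xi_k,S(x_k))+\|\xi_{k+1}-\xi_k\|\big]\ge ch^\nu.\tag{20}$$

Part (b) follows with $x_k=\Phi(kh)$ and $h=2\pi/\lceil2\pi/(h_0\delta)\rceil$. For (a), apply (b) to the periodic sequence $\xi_k=Y(x_k)$.

For (c), $S(x)$ is isometric to $\Gamma$, which is the graph of a continuous function on a line. By (9), the map $\gamma(t,\infty)\mapsto t$ onto $[0,1]$ is Hölder with exponent $1/\nu$. Thus $\Gamma$ has Hausdorff dimension at least $1/\nu$. □

*Proof of Theorem 4.4.* Decrease $h_0$ so that $\Phi$ is $(1/h_0)$-Lipschitz. Put $h=h_0\delta$ and $m=\lceil(16/(h\delta))^2\rceil$. Let $\mathcal D$ be the law of $\Phi(\theta)$ for uniform $\theta\in[0,2\pi)^m$.

Write $\bar e$ for the average error and $\omega=\operatorname{osc}_\delta(Y)$. We may assume $\bar e+\omega\le1$. Draw $i$ uniformly from $\{1,\dots,m\}$, and set $\theta'=\theta+h\mathbf e_i$. Let $p,p'$ parametrize nearest solutions to $Y(\Phi(\theta))$ and $Y(\Phi(\theta'))$, chosen by a fixed measurable rule. Let $A_0\bar p$ be the $v_0$-component of $Y(0)$.

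Joining $0$ to $\Phi(\theta)$ by at most $2/\delta$ steps of length at most $\delta$ gives
$$\mathbb E\|p-\bar p\|\le\bar e+2\omega/\delta\le2/\delta,$$
and the same holds for $p'$. Each of $\Phi(\theta)$ and $\Phi(\theta')$, together with the seed, is independent of $i$. Averaging over the coordinate therefore gives
$$\mathbb E|p'_i-p_i|\le\mathbb E|p'_i-\bar p_i|+\mathbb E|p_i-\bar p_i|\le\frac4{\delta\sqrt m}\le\frac h4.$$

With probability at least $1/2$, we thus have $|p_i'-p_i|\le h/2$, whereas $\theta_i'-\theta_i=h$. Taking expectations in (19),
$$2\bar e+\omega+A_0h\ge\tfrac c2(h/2)^\nu.$$
Absorbing $A_0h$ proves the theorem. □

### A.6 Proofs of the Consequences

*Proof of Corollary 5.1.* A gradient step turns a Lipschitz constant $L$ into at most $3L+2$. The corrected map is therefore $L'$-Lipschitz with $L'=2\cdot3^K\Lambda$.

The proof of Theorem 4.3 gives $\epsilon+L'\delta\ge c\delta^\nu$, where we may take $c\le1$. Choose $\delta=(c/(2L'))^2$. Then $L'\delta=\frac c2\sqrt\delta\le\frac c2\delta^\nu$, so $\epsilon\ge c'(3^K\Lambda)^{-2\nu}$ for an absolute $c'>0$. Taking logarithms proves the claim. For average error, use Theorem 4.4 with this $\delta$. □

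*Proof of Corollary 5.2.* (a) Run the algorithm on the functions $f(x,\cdot)$ of Theorem 4.4. Their gradients differ by constant vectors of norm at most $\|x-x'\|$. The outputs form a randomized response map, so $2\epsilon\ge c\delta^{C/\kappa}$.

(b) For a datum $\zeta\in\mathbb B$, use the loss $f(\zeta,\cdot)$ from Theorem 4.3. By (6), the empirical risk equals $f(\bar\zeta,\cdot)$ plus a constant, where $\bar\zeta$ is the sample mean.

Inscribe in the unit circle a regular polygon with a large absolute number of sides. Start with $n$ copies of one vertex, replace them one at a time by the next vertex, and continue periodically. The means remain where $\tau=1$, and their angular increments lie in $[h,2h]$ for some $c/n\le h\le h_0$. The learner's outputs are periodic, hence bounded. Now (20) gives $\epsilon\ge cn^{-C/\kappa}$. □
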